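# Exact Optimal Transport in Sublinear Working Memory: Algorithms for Images and Planar Point Clouds, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical solvers such as HALO report $O(n)$ memory for optimal transport (OT) with squared Euclidean cost. We study how far this can be lowered in polynomial time. Throughout, the input is read-only and consists of polynomially bounded integers, and memory means working space. For fixed $d$ and $\varepsilon>0$, we give deterministic polynomial-time algorithms that output an exact optimal coupling using $O(n^{1-1/d+\varepsilon})$ bits for $d$-dimensional images with $n$ pixels, and $O(n^{1/2+\varepsilon})$ bits for planar point clouds. Unless reachability in sparse directed graphs can be decided in polynomial time and strongly sublinear memory, the exponent $1-1/d$ is optimal for every $d\ge3$, and no exponent below $1$ is possible for point clouds in $\mathbb R^3$. Unconditionally, for $d\ge2$, a deterministic image solver that runs in almost linear time and lists the coupling in a predetermined pixel order needs $n^{1-1/d-o(1)}$ bits. Our running times have large degree, so the algorithms are not practical solvers.

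## 1 Introduction

The Wasserstein distance compares two distributions by the cost of moving one onto the other. Given finite sets $\mathbb S,\mathbb D\subset\mathbb Z^d$ with masses $a,b$ of equal total, the discrete Kantorovich problem is

$$\min_{X\ge0}\ \sum_{s,y}\|s-y\|^2X_{sy}\quad\text{s.t.}\quad\sum_yX_{sy}=a_s,\quad\sum_sX_{sy}=b_y.\tag{1}$$

With $n$ points on each side, it has $n^2$ variables. HALO (Anonymous, 2026) works on a sparse active support instead, and reports $O(n)$ memory on 2D images and 3D point clouds. Linear memory looks like a natural limit, since a single dual potential already has $n$ entries. But a solver need not hold its whole answer at once. We ask how much memory is necessary.

**Related work** Three lines of work are relevant. The first develops solvers with linear memory. It includes ShortCut (Schmitzer, 2016), HALO, HELLO (Xia et al., 2026), the network simplex method deblais (2026), and the semi-streaming approximation of Assadi et al. (2022). These store at least one number per point.

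The second line exploits the structure of the cost. We use the layered flow formulation for images of Auricchio et al. (2018) and the correspondence between OT and power diagrams (Aurenhammer et al., 1998). We also use discrete convex analysis (Murota, 2003) and ascending prices (Demange et al., 1986).

The third line concerns graph algorithms with polynomial time and sublinear space. For directed reachability, the bound $N/2^{\Theta(\sqrt{\log N})}$ of Barnes et al. (1998) remains the best known; see Chmel et al. (2026). It is matched in a restricted model (Edmonds et al., 1999). Space $N^{1/2+\varepsilon}$ suffices for shortest paths in grids (Asano & Doerr, 2011), planar reachability (Imai et al., 2013), and planar shortest paths and bipartite perfect matching (Chakraborty & Tewari, 2015). These are the closest results, and we borrow their constant-depth separator recursion. They need a planar input graph, whereas (1) is a minimum-cost problem on a complete bipartite graph.

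**Main contributions** To our knowledge, no polynomial-time algorithm with strongly sublinear memory was known for (1) in dimension two or higher. For read-only, polynomially bounded integer data, we prove the following.

i). Images can be solved exactly in polynomial time with $O(n^{1-1/d+\varepsilon})$ bits (Theorem 1).

ii). Planar point clouds can be solved exactly in polynomial time with $O(n^{1/2+\varepsilon})$ bits (Theorem 2). Neither algorithm assumes regularity of the densities or the coupling.

iii). Under the reachability hypothesis of Section 3, the polynomial-time memory exponent for $d\ge3$ is exactly $1-1/d$ for images (Theorem 3) and exactly $1$ for point clouds (Theorem 5).

iv). For $d\geq2$, deterministic image solvers with almost linear time and a fixed output order need $n^{1-1/d-o(1)}$ bits, with no hypothesis (Theorem 4).

Thus HALO's memory bound can be lowered almost to its square root on 2D images, while its exponent is conditionally optimal on 3D point clouds.

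**Organization** Section 2 gives the algorithms and Section 3 the lower bounds. Section 4 discusses limitations. All proofs are in Appendix A.

**Notation** Let $[r]=\{0,\dots,r-1\}$ and $z_+=\max(z,0)$. Coordinatewise minimum and maximum are $\wedge$ and $\vee$. An *image instance* has $\mathbb S=\mathbb D=[r]^d$ and $n=r^d$. A *point cloud instance* has $|\mathbb S|,|\mathbb D|\le n$. Masses are nonnegative integers, and all input numbers are bounded by a fixed power of $n$. This covers normalized 8-bit images after clearing denominators. Constants and polynomial degrees may depend on that power, on $d$ and on $\varepsilon$.

Algorithms are deterministic, with random access to the input and a write-only output. A routine can *access* the output of another by recomputing it on demand. Under a constant number of such compositions, memory adds and time stays polynomial.

## 2 Hierarchical Algorithms with Sublinear Memory

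### 2.1 Outline of the Framework

We use a hierarchy of separators. Dual variables, which we call prices, are stored only on separators and recomputed elsewhere. The following form of $L^\natural$-convexity (Murota, 2003) keeps the recursion exact.

**Definition 1 (Admissible function)** *A function $F$ on a box with integer corners is admissible if it is convex, is integer-valued at integer points, and satisfies*

$$F(p)=\int_0^1F(\lfloor p+\xi\mathbf 1\rfloor)\,d\xi.\tag{2}$$

A *basic term* is a nonnegative integer multiple of one of the following, with integer coefficients: an affine function, a function $(c+p_i-p_j)_+$, or a maximum of expressions $c_i-p_i$ and constants.

**Lemma 1** *Let $F$ be admissible in $m$ variables, with $|F|$, the corners and the side lengths bounded by $U$. An integer minimizer can be found with $O(m\log(2mU))$ bits, using $\mathrm{poly}(m,U)$ time and evaluations at integer points.*

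**Lemma 2** *Let $F$ be a sum of basic terms on an integer box, with all sizes and numbers polynomial in $n$. Then $F$ has a least minimizer, which is integral. This point and $\min F$ can be output in polynomial time with*

*(a) $O(wn^\varepsilon)$ bits, if the variables form layers of size at most $w$ and each term involves at most two consecutive layers;*

*(b) $O(n^{1/2+\varepsilon})$ bits, if the variables are the $O(n)$ vertices of a planar graph and each term involves one vertex or two adjacent vertices.*

The usual dual of (1) has neither form, because every target interacts with every source. The next two subsections remove this obstacle.

### 2.2 Images: Fixed Separators

We allow the cost $\sum_i|s_i-y_i|^\beta$ for any fixed integer $\beta\ge1$. Write $s=(t,x)$ and $y=(u,z)$, with $t,u\in[r]$ and $x,z\in[r]^{d-1}$. The negated cost, or *gain*, splits as $\gamma(t,u)+\gamma'(x,z)$. For prices $p(t,z)$, put $\psi_{u,z}(t)=\gamma(t,u)+p(t,z)$ and

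$$f_p(t,x)=\max_z\big(\gamma'(x,z)-p(t,z)\big),$$

$$g_p(u,z)=\psi_{u,z}(0)+\sum_{t=1}^{r-1}\big(\psi_{u,z}(t)-\psi_{u,z}(t-1)\big)_+ .$$

The usual dual has $\max_t\psi_{u,z}(t)$ in place of $g_p$. Our replacement couples only consecutive values of $t$, and it loses nothing.

**Proposition 1** *The minimum of $\Phi(p)=\sum_sa_sf_p(s)+\sum_yb_yg_p(y)$ equals the optimal gain. It is attained in the interior of an explicit box with polynomially bounded corners.*

**Theorem 1 (Images)** *Fix $d,\beta\ge1$ and $\varepsilon>0$. For image instances, the optimal value and an optimal coupling can be output in polynomial time with $O(n^{1-1/d+\varepsilon})$ bits.*

### 2.3 Planar Point Clouds: Moving Separators

For point clouds we choose separators from the current prices. As prices rise, we rebuild the separators from the previous ones, without ever storing the full price vector.

We maximize the gain $\langle s,y\rangle$, which is equivalent to (1). Add three new, non-collinear dummy sources of mass zero.

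**Definition 2 (Task)** *A task $(W,\Gamma,\theta,\tau)$ consists of free sources $W$, a disjoint set of pinned sources $\Gamma$ containing the dummies, integer prices $\theta$ on $\Gamma$, and an integer $\tau\ge0$. Its solution $p^\tau$ is the least minimizer of*

$$F(p)=\sum_{s\in W}a_sp_s+\sum_{y\in\mathbb D}b_y\max_{s\in W\cup\Gamma}\big(\langle s,y\rangle-p_s\big)\tag{3}$$

*over $p\in[0,\tau]^W$, with $p=\theta$ on $\Gamma$. All numbers are polynomially bounded.*

**Proposition 2 (Advancing)** *Given access to a task and to $p^\tau$, one can output $p^{\tau+1}$ in polynomial time with $O(n^{1/2+\varepsilon})$ bits.*

**Proposition 3 (Summarizing)** *Let $k=\lceil n^{\varepsilon/2}\rceil$ and $|W|>|\Gamma|$. Given access to the task and to $p^\tau$, one can compute and store a summary in polynomial time with $O(n^{1/2+\varepsilon})$ bits. It specifies:*

1. *a set $\Gamma'$, obtained by adding $O(k\sqrt n\log k)$ free sources to $\Gamma$, and their prices;*
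2. *a partition of $W\setminus\Gamma'$ into parts of size at most $|W|/k$, computable in logarithmic space from the summary and the task.*

*On each part $W'$, the vector $p^\tau$ is the solution of the task $(W',\Gamma',p^\tau|_{\Gamma'},\tau)$.*

**Algorithm 1** `price`$(W,\Gamma,\theta,\tau;s)$, which returns $p^\tau_s$

1. If $|W|\le|\Gamma|$, solve the task directly by Lemma 1 and return.
2. Start from $p^0=0$ on $W$. For $j=0,\dots,\tau-1$, compose Propositions 2 and 3 to build a summary of $p^{j+1}$. Then discard the summary of $p^j$.
3. Return $p^\tau_s$.

To read a price from a summary, look it up if it is pinned. Otherwise call `price` on the part containing that source.

**Theorem 2 (Planar point clouds)** *Fix $\varepsilon>0$. For point cloud instances in $\mathbb Z^2$, the optimal value of (1) and an optimal coupling can be output in polynomial time with $O(n^{1/2+\varepsilon})$ bits.*

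**Remark 1** *Collinear points, tied costs and zero masses are allowed.*

## 3 Lower Bounds

With unrestricted time, polylogarithmic memory suffices by parallel matching algorithms (Fenner et al., 2016). A lower bound must therefore involve time. For general polynomial time we assume the following.

**Reachability hypothesis** *For no $\delta>0$ can directed reachability, in graphs with at most $N$ vertices and arcs, be decided in polynomial time with $O(N^{1-\delta})$ bits.*

### 3.1 Images

**Theorem 3 (Optimality of the exponent)** *Assume the reachability hypothesis, and fix $d\ge3$ and $\delta>0$. No polynomial-time algorithm computes the optimal value of (1) for $d$-dimensional images with $O(n^{1-1/d-\delta})$ bits. This holds even if all intensities lie in $\{B,\dots,B+2d+1\}$, where $B$ is any fixed nonnegative integer or fixed positive integer power of $n$.*

The next bound needs no hypothesis and includes the plane. It applies, for example, to solvers that write the coupling in row-major order.

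**Theorem 4 (Time–memory tradeoff)** *For each $d\ge2$ there is $c>0$ with the following property. Let $r$ be a large multiple of $3$, and fix an order of the pixels. Suppose that, for all images with intensities in $\{r,r+1\}$, a deterministic algorithm writes the nonzero entries of an optimal coupling of (1), source by source in that order. If it makes at most $T$ pixel reads and its entire state has $M\geq1$ bits, then*

$$M\ge c\,n^{1-1/d}\qquad\text{or}\qquad T\,M^{1/(d-1)}\ge c\,n^{1+1/d}.$$

*In particular, $T=n^{1+o(1)}$ forces $M\ge n^{1-1/d-o(1)}$.*

### 3.2 Point Clouds

In any fixed dimension, Lemma 1 applied to (3) gives the optimal value with $O(n\log n)$ bits. From dimension three on, this exponent is conditionally optimal.

**Theorem 5 (3D point clouds)** *Assume the reachability hypothesis and fix $\delta>0$. No polynomial-time algorithm computes the optimal value of (1) for point clouds in $\mathbb Z^3$ with $O(n^{1-\delta})$ bits.*

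**Remark 2** *The hard sources lie on one fixed curve and the hard targets on one fixed surface. Low intrinsic dimension alone therefore does not help.*

## 4 Discussion

Under the reachability hypothesis, our results determine the memory exponent of exact OT in every dimension $d\ge3$. For $d=3$ it is $2/3$ on voxel grids and $1$ on point clouds. In the plane we prove the upper bound $1/2$ for both. We do not claim that $1/2$ is optimal for unrestricted polynomial time: our only planar lower bound is Theorem 4.

The running times are polynomial in the magnitudes of the input numbers, rather than in their bit lengths, and their degree grows as $\varepsilon$ decreases. We do not know whether almost linear time is possible at the memory threshold of Theorem 4.

## A Proofs of Theoretical Results

We use two published facts.

**(F1)** Connected components and spanning forests of undirected graphs, and embeddings of planar graphs, are computable in logarithmic space (Reingold, 2008; Allender & Mahajan, 2004).

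**(F2)** In a planar graph on $N$ vertices, one can find $O(\sqrt N)$ vertices whose removal leaves components of size at most $8N/9$, in polynomial time with $\sqrt N\log^{O(1)}N$ bits (Imai et al., 2013).

Apply (F2) repeatedly to all components larger than $N/k$. There are $O(\log k)$ rounds, each with fewer than $k$ such components. So $O(k\sqrt N\log k)$ vertices suffice to leave components of size at most $N/k$, and they are found with $k\sqrt N\log^{O(1)}(kN)$ bits.

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We use the standard subgradient method for the Lovász extension; see Chakrabarty et al. (2017). Discard sides of length zero.

Given $p$, choose a unit cube $z^0+[0,1]^m$ with integer corners that lies in the box and contains $p$. Order the coordinates $i_1,\dots,i_m$ by decreasing value of $p-z^0$, and put $z^j=z^{j-1}+e_{i_j}$. The simplex with these vertices contains $p$, and (2) shows that $F$ is affine on it. The simplex is full-dimensional, so its gradient $g$, given by $g_{i_j}=F(z^j)-F(z^{j-1})$, is a subgradient at $p$. It is integral, and $\|g\|^2\le4mU^2$.

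Start at a corner and take $T=16m^2U^4$ projected subgradient steps of size $\eta=1/(8mU^2)$. The iterates lie in $\eta\mathbb Z^m$, which gives the memory bound. By the usual estimate, some iterate satisfies

$$F(p)-\min F\le\frac{mU^2}{2\eta T}+2\eta mU^2=\frac12.$$

One vertex of its simplex is at least as good. By (2), the minimum is attained at an integer point and is an integer. Hence the best vertex evaluated is a minimizer. ∎

**Proof of Lemma 2.** *Basic terms are admissible.* For affine terms, use $\int_0^1\lfloor x+\xi\rfloor d\xi=x$. For maxima, use

$$\max_i\big(c_i-\lfloor p_i+\xi\rfloor\big)=-\big\lfloor\min_i(p_i-c_i)+\xi\big\rfloor,$$

treating a constant as a coordinate fixed at zero. For difference terms, $\lfloor p_i+\xi\rfloor-\lfloor p_j+\xi\rfloor$ has mean $p_i-p_j$ and takes at most two consecutive integer values, between which the term is affine.

*The least minimizer exists.* Basic terms are submodular, that is, $F(p)+F(q)\ge F(p\wedge q)+F(p\vee q)$. For a maximum term $E$, this follows from $E(p\wedge q)=\max(E(p),E(q))$ and $E(p\vee q)\le\min(E(p),E(q))$. For a difference term it follows from convexity. So the compact set of minimizers is closed under $\wedge$ and has a least element $p$. By (2), $\lfloor p\rfloor$ is also a minimizer, so $p$ is integral.

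Its $i$th coordinate is the smallest integer at which $p_i$ can be fixed without changing the minimum. It therefore suffices to compute minimum values. The same applies in step 1 of Algorithm 1.

*Partial minimization preserves admissibility.* The function $G(\theta)=\min_qF(\theta,q)$ is convex and is integral at integer $\theta$. Applying (2) at a minimizing $q$, and then Jensen's inequality, gives

$$G(\theta)\ge\int_0^1G(\lfloor\theta+\xi\mathbf 1\rfloor)\,d\xi\ge G(\theta).$$

*Recursion.* Put $k=\lceil n^{\varepsilon/2}\rceil$. A call minimizes the sum of the terms involving its free variables. It chooses a separator that splits these variables into parts smaller by a factor $k$. In (a), size counts layers and the separator has at most $k$ layers. In (b), the separator comes from (F2). If the size is at most $k$, the separator is everything.

Apply Lemma 1 to the partial minimum $G$ as a function of the separator variables. Once these are fixed at integers, no term involves two parts. So $G$ is evaluated by one recursive call per part, reusing space. A part is specified by the stored separators and one of its members, using (F1) in case (b).

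The depth is $O(1/\varepsilon)$, and each call makes polynomially many calls. Each level uses $O(kw\log n)$ bits in (a) and $k\sqrt n\log^{O(1)}n$ bits in (b). ∎

### A.2 Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** We have $g_p(u,z)\ge\psi_{u,z}(t)$ for every $t$. Hence $f_p(t,x)+g_p(u,z)\ge\gamma(t,u)+\gamma'(x,z)$, and weak duality bounds $\Phi$ below by the optimal gain.

Conversely, take an optimal dual pair $(f,g)$ and set

$$p^*(t,z)=\min_{u'}\big(g(u',z)-\gamma(t,u')\big).$$

Dual feasibility gives $f_{p^*}\le f$. Moreover,

$$\psi_{u,z}(t)=\min_{u'}\big(g(u',z)+\gamma(t,u)-\gamma(t,u')\big)\le g(u,z).$$

Each function under this minimum is monotone in $t$, because $|\cdot|^\beta$ is convex. So the superlevel sets of $\psi_{u,z}$ are intervals, and $\psi_{u,z}$ is first nondecreasing and then nonincreasing. Therefore $g_{p^*}(u,z)=\max_t\psi_{u,z}(t)\le g(u,z)$, which proves equality.

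Let $\Lambda$ be the largest cost. After taking $c$-transforms and adding a constant, we may assume $|g|\le2\Lambda$. Then $p^*$ is interior to the box $|p|\le3\Lambda+1$. ∎

**Proof of Theorem 1.** Lemma 2(a), with $w=r^{d-1}$, gives the value. We construct the coupling by induction on $d$. The case $d=0$ is trivial.

Consider the network with arcs $(t,x)\to(t,z)$ of gain $\gamma'(x,z)$ from sources to middle nodes, and arcs $(t,z)\to(u,z)$ of gain $\gamma(t,u)$ from middle nodes to targets. Couplings give flows of equal gain, and any path decomposition of a flow gives a coupling of equal gain. Let $\rho(t,z)$ be the throughput of a middle node. Sources with a common $t$ form a *slice*, and targets with a common $z$ form a *fibre*. Let $t_0$ be the first slice with positive mass.

*Testing throughputs.* Given integers $\bar\rho_z$ for $z$ in a set $Y$, we test whether some optimal flow has $\rho(t_0,z)=\bar\rho_z$ on $Y$. For $q\in\mathbb R^Y$, let $V(q)$ be the maximum over flows of the gain plus $\sum_{z\in Y}q_z\rho(t_0,z)$. Its subdifferential at $0$ consists of the throughput vectors of optimal flows. So the answer is yes exactly when

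$$V(q)-\langle q,\bar\rho\rangle\ge V(0)\quad\text{for all }q.\tag{4}$$

The proof of the equality in Proposition 1 is unchanged if $\gamma'$ depends on $t$. Hence $V(q)$ is the minimum of $\Phi$ after replacing $p(t_0,z)$ by $p'_z=p(t_0,z)-q_z$ inside $f_p(t_0,\cdot)$, for $z\in Y$. Call the modified function $\Phi(p,p')$. Condition (4) says that

$$\Phi(p,p')-\sum_{z\in Y}\bar\rho_z\big(p(t_0,z)-p'_z\big)$$

is everywhere at least $V(0)$. This convex function equals $V(0)$ at the interior point $(p^*,p^*(t_0,\cdot)|_Y)$, so it suffices to minimize it on the box. Lemma 2(a) applies with $w\le2r^{d-1}$.

If prescribed integer throughputs extend to an optimal flow, they extend to an integral one, by flow integrality. We can thus fix the $\bar\rho_z$ one at a time, trying all integers up to the total mass.

*Writing one slice.* With all throughputs fixed, the flow problem splits into one transport problem per slice and one per fibre. On each fibre the monotone coupling is optimal. It matches slice $t_0$ to the lowest $\bar\rho_z$ units of mass of that fibre. Solve the $(d-1)$-dimensional instance $(a(t_0,\cdot),\bar\rho)$ by induction, and send each of its entries to the lowest unfilled units of the corresponding fibre.

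These entries are part of an optimal coupling, and any optimal coupling of the remaining masses completes it. The remaining masses form an image instance, described by $t_0$ and one cumulative counter per fibre. Repeating at most $r$ times finishes the proof. ∎

### A.3 Proof of Proposition 2

*Prices rise by at most one.* For $\alpha\ge0$, the function (3) satisfies

$$F(p)+F(q)\ge F\big((p-\alpha\mathbf 1)\vee q\big)+F\big(p\wedge(q+\alpha\mathbf 1)\big).\tag{5}$$

Indeed, the linear parts agree. Each maximum in (3), as a function of all prices including the pinned ones, is submodular and drops by $\alpha$ when all prices rise by $\alpha$. Apply this to $(p,\theta)$ and $(q,\theta)+\alpha\mathbf 1$.

Take $p=p^{\tau+1}$ and $q=p^\tau$. For $\alpha=0$ we have $F(p\vee q)\ge F(p)$, so $F(p\wedge q)\le F(q)$. Since $q$ is the least minimizer on its box, $q\le p$. For $\alpha=1$, the point $(p-\mathbf 1)\vee q$ lies in $[0,\tau]^W$, so $F(p\wedge(q+\mathbf 1))\le F(p)$ and $p\le q+\mathbf 1$.

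Thus $p^{\tau+1}=p^\tau+\mathbf 1_A$, where $A\subset W$ is the least set minimizing $F(p^\tau+\mathbf 1_A)$. Call $s$ *tight* for $y$ if it attains the maximum in (3) at $p^\tau$. By integrality,

$$F(p^\tau+\mathbf 1_A)-F(p^\tau)=\sum_{s\in A}a_s-\sum_{y:\ \text{all tight sources of }y\text{ lie in }A}b_y.\tag{6}$$

*A planar network for tightness.* Put $P=W\cup\Gamma$ and $p=p^\tau$. Let $\varphi$ be the convex function on $\operatorname{conv}P$ whose graph is the lower hull of the lifted points $(s,p_s)$. The faces of this hull project to the *cells* (vertices, edges and polygons) of a planar subdivision. The maximizers of the concave function

$$\ell_y(x)=\langle x,y\rangle-\varphi(x)$$

form a cell $\sigma_y$. A source $s$ is tight for $y$ exactly when $\varphi(s)=p_s$ and $s\in\sigma_y$.

Define a digraph $H$ on the sources, cells and targets, with arcs

- from each source with $\varphi(s)=p_s$ to the smallest cell containing it;
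- from each cell to each cell of one higher dimension containing it;
- from $\sigma_y$ to $y$.

Then $s$ is tight for $y$ exactly when $H$ has a path from $s$ to $y$. The arcs between cells form a subgraph of the barycentric subdivision, and all other nodes have degree at most one. So $H$ is planar with $O(n)$ nodes.

It is also computable from $p$ in logarithmic space. Polygons come from non-collinear triples with no lifted point below their plane, and each is named by its first such triple. Edges, vertices and incidences are found by enumeration and sign tests on $O(\log n)$-bit numbers.

*Minimizing (6).* Take an integer $K>\sum_yb_y$. Over $z\in[0,1]^{V(H)}$ with $z=0$ on $\Gamma$, minimize

$$\sum_{s\in W}a_sz_s-\sum_yb_yz_y+K\sum_{(v,v')\in H}(z_{v'}-z_v)_+ .$$

An integer point that pays a penalty is worse than $z=0$. Among integer points that pay none and equal $\mathbf 1_A$ on $W$, the best value is (6). Hence the least minimizer restricts to $p^{\tau+1}-p^\tau$ on $W$. Lemma 2(b) computes it. ∎

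### A.4 Proof of Proposition 3

Keep the notation of A.3, and write $P=\{s_1,s_2,\dots\}$.

*The summary.* Let $\mathcal T$ be the subdivision induced by the heights $\varphi(s_i)+\eta\|s_i\|^2+\eta^{i+1}$, for infinitesimal $\eta>0$. The second summand makes every source a vertex, and the third makes every polygon a triangle. Letting $\eta\to0$ shows that $\varphi$ is affine on each triangle. Each hull test is the sign of a polynomial in $\eta$ with at most six terms and $O(\log n)$-bit rational coefficients. So $\mathcal T$ is computable in logarithmic space.

By (F2), find a set $Q$ of $O(k\sqrt n\log k)$ vertices such that the components of $\mathcal T-Q$ have size at most $|P|/(2k)\le|W|/k$. Let $Z$ be the union of the vertices, edges and triangles of $\mathcal T$ whose vertices all lie in $Q$. By planarity there are $O(|Q|)$ of them.

For each $x\in Q$, choose at most three sources whose lifted points have $(x,\varphi(x))$ in their convex hull. Let $\Gamma'$ consist of these sources, $Q$ and $\Gamma$. Store $Z$, the new pinned sources and their prices.

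Join two sources of $W\setminus\Gamma'$ when the segment between them avoids $Z$. The *parts* are the components of this graph. By (F1) they are computable in logarithmic space, without access to $p$.

*Parts are small.* Let $x$ lie on a segment that avoids $Z$. The smallest simplex containing $x$ has vertices outside $Q$, and these lie in one component of $\mathcal T-Q$. For points near $x$, the smallest containing simplex has that simplex as a face. The component is therefore constant along the segment. Hence each part lies in one component of $\mathcal T-Q$.

*Parts are independent.* Fix a part $W'$ and a target $y$. Let $A_y$, $B_y$ and $C_y$ be the maxima of $\langle s,y\rangle-p_s$ over $W'$, over $\Gamma'$, and over the other parts, with $\max\emptyset=-\infty$. We claim that

$$C_y\le B_y\qquad\text{or}\qquad A_y<B_y.\tag{7}$$

By the choice of $\Gamma'$, we have $\ell_y\le B_y$ on $Q$. Since $\ell_y$ is affine on simplices, $\ell_y\le B_y$ on $Z$.

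If (7) fails, there are $s\in W'$ and $s'$ in another part with $\ell_y(s)\ge B_y$ and $\ell_y(s')>B_y$. By concavity, $\ell_y>B_y$ on the segment between them, except possibly at $s$. Also $s\notin Z$, since $s$ is a vertex outside $Q$. So the segment avoids $Z$, and $s,s'$ lie in the same part. This contradiction proves (7).

Now compare two functions of the prices on $W'$: the function $F$ with all other prices frozen at $p$, and the objective $F'$ of the task on $W'$. If $C_y\le B_y$, their $y$-terms are identical. If $A_y<B_y$, both $y$-terms are constant near $p|_{W'}$. So the two functions differ by a constant near $p|_{W'}$.

That point is the least minimizer of the frozen $F$. It is therefore a local minimizer of $F'$, and a global one by convexity. If the least minimizer of $F'$ were smaller, a short step towards it would give a smaller minimizer of the frozen $F$, which is impossible. ∎

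### A.5 Proof of Theorem 2

*Prices.* Let $\Lambda=2\max|\langle s,y\rangle|$, with the dummies included. In the root task, take $W=\mathbb S$ and $\tau=\Lambda$, and pin the dummies at price $2\Lambda+1$. They are then never tight. By taking a $c$-transform and shifting, some optimal dual potential lies in $[0,\Lambda]^{\mathbb S}$. So the root solution is an optimal dual potential.

Propositions 2 and 3 show that Algorithm 1 computes it. Each recursive call divides $|W|$ by at least $k$. Thus the depth is $O(1/\varepsilon)$, and every pinned set has size $O(k\sqrt n\log k)$. A call's free set is determined by its ancestors' stored summaries and one source per level, so testing membership needs no further price queries.

Each level stores two summaries and makes polynomially many calls. The base case uses $O(|\Gamma|\log n)$ bits. The time is therefore polynomial and the memory is $O(n^{1/2+\varepsilon})$.

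*The coupling.* Form $H$ for the root solution. By complementary slackness, the optimal couplings are exactly the couplings supported on tight pairs. Isolated sources therefore have zero mass, and deleting them leaves $H$ connected. Also, $H$ carries a nonnegative integral flow with supplies $a$ and demands $b$.

We find one through face potentials, following Miller & Naor (1995). Using (F1), embed $H$ and compute the signed flow $f^0$ with these supplies and demands that is supported on a spanning tree. The integral signed flows with the same supplies and demands are

$$f_e=f^0_e+z_{\mathrm{left}(e)}-z_{\mathrm{right}(e)},$$

where $z$ is an integer function on the faces. The minimum of $\sum_e(-f_e)_+$ is zero, and it is attained in a polynomially bounded box. Lemma 2(b), applied to the dual graph, gives a nonnegative integral flow.

At each cell, match the $j$th incoming unit to the $j$th outgoing unit. Paths have at most four arcs, so each unit can be followed from its source to its target with $O(\log n)$ further bits. Counting units gives an optimal coupling and its cost. ∎

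### A.6 Proofs of Theorems 3 and 5

Let $G$ be a loopless digraph with distinct vertices $v_0,v_1$, where $v_0$ has an outgoing arc. Give each vertex $v$ the supply

$$a_v=\operatorname{outdeg}(v)-\mathbf 1[v=v_0]+\mathbf 1[v=v_1].$$

Give each unordered adjacent pair $\{u,v\}$ a demand equal to the number of arcs between $u$ and $v$. Call a coupling *incident* if each pair receives mass only from its two ends. The following is the classical link between flows and orientations (Hakimi, 1965).

**Lemma 3** *An incident coupling exists if and only if $v_1$ is reachable from $v_0$.*

**Proof.** Split the demands into one unit per arc. Let arc $e$ receive $f_e\in[0,1]$ from its head and $1-f_e$ from its tail. The supply constraints say exactly that $f$ is a unit flow from $v_0$ to $v_1$. ∎

**Proof of Theorem 5.** We use the neighbourliness of the moment curve (Gale, 1963). Number the vertices $1,2,\dots$, and place vertex $w$ at $s_w=(w,w^2,w^3)$. With $\sigma=u+v$ and $\pi=uv$, place the pair $\{u,v\}$ at

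$$y_{uv}=(2\sigma\pi,\,-\sigma^2-2\pi,\,2\sigma).$$

Distinct pairs get distinct points. Expanding $(w^2-\sigma w+\pi)^2$ gives

$$\|s_w-y_{uv}\|^2=\big(\|s_w\|^2-2w^4\big)+\big(\|y_{uv}\|^2-2\pi^2\big)+2(w-u)^2(w-v)^2.$$

The first two terms contribute the same explicit amount to every coupling. The optimal value equals that amount exactly when an incident coupling exists. This is a logarithmic-space reduction with $n\le N$, so Lemma 3 proves the theorem. ∎

For images we need a logarithmic-space version of the layout theorem of Kolmogorov & Barzdin (1967). We obtain it using random intermediate points, as in Valiant & Brebner (1981).

**Lemma 4** *Fix $d\ge3$ and $\eta>0$. Reachability in a digraph with at most $N$ vertices and arcs reduces in logarithmic space to reachability in a subgraph of the bidirected grid on $[R]^d$, with $R=O(N^{1/(d-1)+\eta})$.*

**Proof.** Replace vertices by directed cycles so that all in- and out-degrees are at most $2$. This changes $N$ by a constant factor. Let $m$ be the least power of two with $m^{d-1}\ge N$. Give each vertex $v$ its own address $(\alpha_2,\dots,\alpha_d)\in[m]^{d-1}$. Each arc $e$ will get a point $h(e)=(h_1,\dots,h_d)\in[m]^d$.

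*Coarse layout.* A *wire* is a labelled copy of an axis-parallel line in $[m]^d$. Vertex $v$ gets the wire $\lambda_1(v)=(*,\alpha_2,\dots,\alpha_d)$. For each end $v$ of $e$ and each $2\le j\le d$, create the wire

$$\lambda_j(e,v)=(h_1,\dots,h_{j-1},*,\alpha_{j+1},\dots,\alpha_d).$$

For $e=(u,v)$, create directed *links*

$$\lambda_1(u)\to\lambda_2(e,u)\to\dots\to\lambda_d(e,u)\to\lambda_d(e,v)\to\dots\to\lambda_2(e,v)\to\lambda_1(v).$$

Consecutive wires share a point, and we locate their link at such a point. With wires as vertices and links as arcs, this is a subdivision of the given digraph.

*Choosing $h$.* Let $K=\lceil2/\eta\rceil$ and $L=\lceil N^\eta\rceil+K$. Identify $[m]^d$ with the field of order $m^d$, and arcs with distinct field elements. Take $h$ to be a random polynomial of degree less than $K$. Its values are uniform and $K$-wise independent.

Fix a line in direction $j\ge2$, and let $J$ count the arcs whose tail wire $\lambda_j$ lies on it. At most $2m^{j-1}$ arcs have a compatible tail address, and each hits the line with probability $m^{-(j-1)}$. Hence $\mathbb E\binom JK\le2^K/K!$, and

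$$\Pr[J\ge L]\le\big(2/(L-K)\big)^K=O(N^{-2}).$$

The same holds for head wires, and there are $O(N)$ lines. So for large $N$, some polynomial puts at most $2L$ wires on every line. There are $N^{O(1)}$ polynomials, and we find the first good one in logarithmic space.

At most $2dL$ wires pass through any point. Every link has an end on a wire with $j\ge2$, and each such wire has two links. So at most $4dL$ links are located at any point.

*Fine layout.* Replace each point by a block $[6dL]^d$. Number each wire by some $\omega\in[2dL]$ that encodes its direction and its rank on its line. Wires through a common block then have different numbers. Give the links in each block distinct numbers $\kappa\in\{2dL,\dots,6dL-1\}$.

A wire with number $\omega$ and direction $i$ becomes the bidirected grid line through its blocks whose other in-block coordinates all equal $\omega$. A link with number $\kappa$ gets one *half-path* for each of its two wires. The half-path starts on the wire, where the $i$th in-block coordinate equals $\kappa$. It then changes the other coordinates from $\omega$ to $\kappa$ one at a time, ending at $(\kappa,\dots,\kappa)$. Direct the tail's half-path towards this point and the head's away from it.

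Since $d\ge3$, any two axis-parallel segments have a coordinate that is constant on both. If the segments meet, these constants agree. The constants equal $\omega$ on a wire and lie in $\{\omega,\kappa\}$ on a half-path. Hence distinct wires are disjoint, and a half-path meets only its own wire, which it touches only at its starting point.

Half-paths of different links could meet only if they had the same wire. In that case their $i$th coordinates are different constants, so they are disjoint too. Each link therefore allows passage from its tail wire to its head wire and nothing else. Reachability is preserved, and $R=6dLm$. ∎

**Proof of Theorem 3.** We may assume $\delta<1-1/d$. Apply Lemma 4 with $\eta=\delta/(2d)$, and form the supplies and demands of Lemma 3 for the grid digraph. Start with two images on $[2R]^d$ of constant intensity $B$. Add the supply of $v$ to the first image at $2v$. Add the demand of $\{u,v\}$ to the second at $u+v$. Each addition is at most $2d+1$.

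Let $\chi$ be the indicator of the pixels with all coordinates even. Then

$$\|s-y\|^2\ge\chi(s)-\chi(y),$$

with equality exactly when $s=y$, or when $\chi(s)=1$ and $\|s-y\|=1$. So every coupling costs at least $\sum_va_v$, with equality exactly when it uses only such pairs.

In such a coupling, pixels with $\chi=1$ receive only from themselves, and all other pixels send only to themselves. The background stays in place, and the rest is an incident coupling. Conversely, an incident coupling gives equality. By Lemma 3, the optimal value decides reachability.

Finally, $n=O(N^{d/(d-1)+d\eta})$, so $n^{1-1/d-\delta}=O(N^{1-\delta/2})$. This contradicts the hypothesis. ∎

### A.7 Proof of Theorem 4

We use the method of Borodin & Cook (1982). Put $\ell=r/3$.

*Hard inputs.* Fix an axis $i$. On each line parallel to it, draw independent fair bits $\xi_0,\dots,\xi_{\ell-1}$. Set $a=r+\xi_j$ at position $j$ and $b=r+\xi_j$ at position $2\ell+j$. All other intensities are $r$.

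We have $\|s-y\|^2\ge y_i-s_i$, with equality exactly for $y\in\{s,s+e_i\}$. The right side has the same total under every coupling. Exactly one coupling uses only these pairs: it moves from $s$ to $s+e_i$ the prefix sum of $a-b$ along the line, which lies in $[0,\ell]$. This coupling is therefore the unique optimum. For $s$ in the central cube $C=\{\ell,\dots,2\ell-1\}^d$, it has

$$X_{ss}=r-\sum_j\xi_j>0,$$

where the sum runs over the bits of the line through $s$.

*Choosing the axis.* Put $\lambda=2M+4$ and $k=\lceil\lambda^{d/(d-1)}\rceil$. If $M<cn^{1-1/d}$ with $c$ small enough, then $k\le|C|$. Split $C$, in output order, into $\lfloor|C|/k\rfloor$ consecutive groups of $k$ pixels, ignoring the remainder.

By the Loomis–Whitney inequality, each group meets at least $k^{(d-1)/d}\ge\lambda$ lines parallel to some axis. One axis $i$ serves at least a $1/d$ fraction of the groups. Draw the input from the distribution for that axis.

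*Counting reads.* In such a group, choose $\lambda$ pixels on distinct lines. Start the algorithm in any fixed state and allow it at most $\lambda\ell/2$ reads. Each read reveals at most one random bit, so at least $\lambda/2$ of the chosen lines retain an unread bit. Conditional on the reads, the parities of their sums are independent and fair. The algorithm thus writes all $\lambda$ diagonal entries correctly with probability at most $2^{-\lambda/2}$.

A union bound over the $2^M$ states gives probability at most $1/4$. So with probability at least $3/4$, the actual run makes more than $\lambda\ell/2$ reads while writing this group. Different groups occupy disjoint time intervals. Taking expectations,

$$T\ \ge\ \frac1d\Big\lfloor\frac{|C|}k\Big\rfloor\cdot\frac{3\lambda\ell}8\ =\ \Omega\Big(\frac{n^{1+1/d}}{M^{1/(d-1)}}\Big).\qquad∎$$
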